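\documentclass[10pt,journal,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}{Hypothesis}
\newtheorem{remark}{Remark}

\begin{document}
\title{The $1/e$ Rule for Log-Convex Security Risks:\\
a Direct Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Protection against security breaches is costly, and past some level it no longer pays for itself. Lelarge and Baryshnikov, extending work of Gordon and Loeb, bounded this level: if the breach probability is log-convex in the investment, a risk-neutral agent spends at most a fraction $1/e$ of her expected loss without protection.

We give a three-step proof of this theorem. It shows that spending exactly this fraction is strictly better than spending any larger amount, using only the definition of log-convexity, the weighted inequality of arithmetic and geometric means, and $e^u>1+u$ for $u\neq0$. It involves no derivative, no limit and no optimality condition. It also covers discrete investments, with the bound rounded up to the next available level.

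We complement this with short proofs, by standard arguments, of Lelarge's sufficient conditions for monotone investment, for a positive critical mass and for underinvestment at equilibrium.
\end{abstract}

\section{Introduction}

The owner of a computer system may have a fair idea of what a breach would cost her, and of how likely it is if she does nothing. She seldom knows how fast this likelihood falls as she spends money on protection. A ceiling on the security budget is therefore most useful when it depends only on the loss $\ell$ and on the initial probability $v$ of a breach.

Gordon and Loeb \cite{gl02} obtained the ceiling $\ell v/e$ for two parametric families of breach probabilities. Willemson \cite{wil06} showed that convexity in the investment does not suffice for this \emph{$1/e$ rule}. Lelarge \cite[Theorem 2]{lel12} and, independently, Baryshnikov \cite{bar12} proved that log-convexity does.\footnote{The attribution follows \cite{em22}. We have not been able to re-examine the text of \cite{bar12}; as we recall it, it also argues from the first-order condition at the optimum. Our detailed comparison is with \cite{lel12}.} This hypothesis has since been adopted in models with a strategic attacker \cite{em22}.

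The proof in \cite{lel12} is local. It starts from an optimal investment and identifies a supporting line to the logarithm of the expected loss at that point. For smooth functions, the slope comes from the first-order condition. The general case takes a second argument, by contradiction, with a perturbation of the optimum and a Taylor expansion. The line is then evaluated at zero, and $ze^{-z}$ is maximized.

Our contribution is a proof which never examines the optimum (Theorem \ref{th:e}). We compare an arbitrary investment $x>\ell v/e$ with the single alternative $\ell v/e$. For a risk-neutral agent and a log-convex breach probability, one chain of inequalities shows that the alternative has a smaller total cost. Smooth and non-smooth functions are handled at once, and the assumption in \cite{lel12} that the probability is non-increasing is not used. The ingredients are classical, but we have not seen this comparison elsewhere.

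Several theorems of \cite{lel12} are presented there as main results. We take the $1/e$ rule as our target: it is the result that \cite{em22} credits to that paper, whereas the monotonicity and critical mass theorems adapt work of Topkis \cite{to78} and of Economides and Himmelberg \cite{eh95}. We nevertheless prove the other four theorems from the definitions, and keep the numbering of \cite{lel12}. Each of them also comes down to comparing two choices. For these four we claim no new method, and we point out where a statement has to be made precise.

Section \ref{sec:one} treats one agent and contains the new proof, in Section \ref{sec:e}, which can be read directly after the model. Section \ref{sec:net} places the agent in a network, and Section \ref{sec:game} deals with the resulting game.

\section{Security investment for a single agent}\label{sec:one}

\subsection{The Gordon--Loeb model}

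An agent loses $\ell\geq0$ if a breach occurs. When she invests $x\geq0$, this happens with probability $p(x,v)$, where $p(0,v)=v\in[0,1]$ is her \emph{vulnerability}. Being risk-neutral, she minimizes the total cost
\[
C(x)=\ell p(x,v)+x .
\]
The minimizers are called \emph{optimal investments}. We do not assume that there is exactly one.

\subsection{Conditions for monotone investment}

Parameters are compared in the product order, and $\theta<\theta'$ means $\theta\leq\theta'$ and $\theta\neq\theta'$. A set-valued map $\varphi$ is \emph{non-decreasing} if $x\leq y$ whenever $\theta<\theta'$, $x\in\varphi(\theta)$ and $y\in\varphi(\theta')$.\footnote{This is the property proved in \cite{lel12}. The definition printed there also allows $\theta=\theta'$, which would force minimizers to be unique. The hypotheses do not give this: in Theorem \ref{th:mon}, take $X=\{0,1\}$ and $f=x(1-v-\ell)$ at a point where $v+\ell=1$.}

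Let $X\subset\mathbb{R}_+$. A function $f(x,s)$ of two real variables is \emph{strictly submodular} if, for all $y<x$, the difference $f(x,s)-f(y,s)$ is strictly decreasing in $s$. This is the usual lattice inequality, written for the incomparable points $(x,s)$ and $(y,s')$ with $s<s'$. The following proof is the textbook one; see \cite{to78,ms94,bor00}.

\begin{theorem}\label{th:mon}
Let $f:X\times[0,1]\times\mathbb{R}_+\to\mathbb{R}$ be strictly submodular in $(x,v)$ for each $\ell$, and in $(x,\ell)$ for each $v$. Then $\varphi(v,\ell)=\arg\min_{x\in X}f(x,v,\ell)$ is non-decreasing.
\end{theorem}
\begin{proof}
Let $(v,\ell)<(v',\ell')$, $x\in\varphi(v,\ell)$ and $y\in\varphi(v',\ell')$. If $y<x$, then $\Delta=f(x,\cdot,\cdot)-f(y,\cdot,\cdot)$ is strictly decreasing in each variable. The optimality of $y$ and $x$ gives $0\leq\Delta(v',\ell')<\Delta(v,\ell)\leq0$, which is impossible.
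\end{proof}

\subsection{A direct proof of the $1/e$ rule}\label{sec:e}

A function $q:\mathbb{R}_+\to\mathbb{R}_+$ is \emph{log-convex} if $q((1-t)z+tx)\leq q(z)^{1-t}q(x)^t$ for all $z,x\geq0$ and $0<t<1$. We need only the case $z=0$, which for the breach probability reads
\begin{equation}\label{eq:chord}
p(tx,v)\leq v^{1-t}p(x,v)^t .
\end{equation}

\begin{theorem}\label{th:e}
Suppose that $p(\cdot,v)$ is log-convex. Then $C(\ell v/e)<C(x)$ for every $x>\ell v/e$. In particular, every optimal investment is at most $\ell v/e$.
\end{theorem}
\begin{proof}
Put $y=\ell v/e$ and let $x>y$. If $y=0$, then $C(y)=0<C(x)$. Otherwise, let $t=y/x\in(0,1)$ and $P=\ell p(x,v)$. Then
\begin{align}
\ell p(y,v)&\leq e^{1-t}\,y^{1-t}P^t \label{eq:a}\\
&\leq e^{1-t}\bigl((1-t)y+tP\bigr) \label{eq:b}\\
&< \frac{(1-t)y+tP}{t}=x-y+P. \label{eq:c}
\end{align}
Here (\ref{eq:a}) is (\ref{eq:chord}) multiplied by $\ell$, with $\ell v=ey$. Step (\ref{eq:b}) is the weighted inequality of arithmetic and geometric means. Step (\ref{eq:c}) holds because $e^{t-1}>1+(t-1)=t$. Adding $y$ to both ends gives $C(y)<C(x)$.
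\end{proof}

\begin{remark}
The constant cannot be lowered. Let $y=\ell v/e>0$ and $p(x,v)=ve^{-x/y}$. Then
\[
C(x)=ye^{1-x/y}+x\geq y(2-x/y)+x=2y,
\]
with equality only at $x=y$. Nor can log-convexity be replaced by convexity: if $0<b<\ell v$ and $p(x,v)=v\max(1-x/b,0)$, the optimal investment is $b$.
\end{remark}

Since the proof evaluates $p$ only at $0$, $y$ and $x$, it applies when protection is sold in indivisible units, where no first-order condition is available.

\begin{proposition}\label{prop:disc}
Let investments be restricted to a set $X\subset\mathbb{R}_+$, and suppose that (\ref{eq:chord}) holds whenever $0<t<1$ and $x,tx\in X$. Then $C$ is strictly increasing on $X\cap[\ell v/e,\infty)$. In particular, if $X=\{0,\delta,2\delta,\dots\}$ with $\delta>0$, every optimal investment is at most $\delta\lceil \ell v/(e\delta)\rceil$.
\end{proposition}
\begin{proof}
The proof of Theorem \ref{th:e} needs only $\ell v\leq ey$, so it applies to any $y<x$ in $X\cap[\ell v/e,\infty)$.
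\end{proof}

Rounding is necessary: for $\delta=v=1$, $\ell=2$ and $p(x,1)=4^{-x}$, the optimal investment is $1>2/e$. For positive $p$, condition (\ref{eq:chord}) says that $x^{-1}\log(v/p(x,v))$ is non-increasing. In reliability theory this is known as a decreasing failure rate average \cite{bp75}.

\section{Security investment for an agent in a network}\label{sec:net}

The breach probability now depends also on the state $\gamma$ of the network, an element of a partially ordered set. Write $\theta=(v,\gamma)$ and
\[
\varphi(\theta,\ell)=\arg\min\{\ell p(x,\theta)+x:\ x\in X\}.
\]
The next proof is an instance of the single crossing argument of Milgrom and Shannon \cite{ms94}. It does not need the additional assumption of \cite{lel12} that $p$ is non-increasing in $x$.

\begin{theorem}\label{th:net}
Suppose that $p(x,\theta)-p(x,\theta')$ is strictly increasing in $x\in X$ whenever $\theta<\theta'$. Then $\varphi(\theta,\ell)$ is non-decreasing.
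\end{theorem}
\begin{proof}
Let $(\theta,\ell)<(\theta',\ell')$, $x\in\varphi(\theta,\ell)$ and $y\in\varphi(\theta',\ell')$, and suppose that $y<x$. By hypothesis, $D=p(y,\cdot)-p(x,\cdot)$ is strictly increasing. Optimality gives
\begin{equation}\label{eq:two}
\ell'D(\theta')\leq x-y\leq\ell D(\theta).
\end{equation}
Hence $\ell$ and $D(\theta)$ are positive. Now $\ell'\geq\ell$ and $D(\theta')\geq D(\theta)$, and one of these inequalities is strict. So $\ell'D(\theta')>\ell D(\theta)$, contrary to (\ref{eq:two}).
\end{proof}

\section{Equilibria of the security game}\label{sec:game}

\subsection{Types and fulfilled expectations}

In the game of \cite{lel12}, each member of a continuum of agents decides whether to buy a protection at cost $c$. If a fraction $\gamma\in[0,1]$ is expected to buy, an agent with loss $\ell$ is willing to pay $\ell h(\gamma)$, where $h\geq0$ is continuous. Losses have distribution function $F$.

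\begin{hypo}\label{hyp}
Losses lie in $[0,1]$ and have a positive density on this interval.
\end{hypo}

The function $Q(\gamma)=F^{-1}(1-\gamma)$ is then continuous and decreases strictly from $1$ to $0$. It gives the loss of the last buyer, whose willingness to pay is
\[
w(\gamma)=h(\gamma)Q(\gamma).
\]
The \emph{equilibria} are the solutions of $w(\gamma)=c$, together with $\gamma=0$ when $w(0)<c$.

\subsection{Positive critical mass}

As the cost falls, the equation $w(\gamma)=c$ first has a solution when $c=\max w$. The smallest solution at this cost is the \emph{critical mass} (see \cite{eh95,lel12}). It is positive exactly when $w(\gamma)>w(0)$ for some $\gamma$. With this definition we do not need to assume, as \cite{lel12} does, that $w$ is single-peaked.

\begin{theorem}\label{th:mass}
Assume Hypothesis \ref{hyp}, and that $a=\lim_{\gamma\downarrow0}h'(\gamma)$ exists in $(0,\infty]$. The critical mass is positive if $h(0)=0$. It is also positive if $m=\lim_{\ell\uparrow1}F'(\ell)$ exists in $(0,\infty]$ and $am>h(0)$.
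\end{theorem}
\begin{remark}
Since $w(0)=h(0)$, the first case is condition (i) of \cite[Theorem 4]{lel12}. Conditions (ii) and (iii) there ask that $a$, respectively $m$, be large enough, and $am>h(0)$ is the threshold given by the proof there.
\end{remark}
\begin{proof}
If $h(0)=0$, the mean value theorem gives $h(\gamma)>0$, and so $w(\gamma)>0=w(0)$, for small $\gamma>0$. In the second case, choose $a'\in(0,a)$ and $m'\in(0,m)$ with $a'm'>h(0)$, and write $Q=Q(\gamma)$. For small $\gamma>0$, the mean value theorem gives $h(\gamma)-h(0)\geq a'\gamma$ and $\gamma=F(1)-F(Q)\geq m'(1-Q)$. Therefore
\begin{align*}
w(\gamma)-w(0)&=(h(\gamma)-h(0))Q-h(0)(1-Q)\\
&\geq(1-Q)\bigl(a'm'Q-h(0)\bigr),
\end{align*}
which is positive once $Q<1$ is close enough to $1$.
\end{proof}

\subsection{Social welfare}

Let $g(\gamma)$ be the benefit, per unit of loss, that an unprotected agent draws from the purchases of the others. A protected agent receives $g(\gamma)+h(\gamma)$. Externalities are \emph{positive} if $g$ and $g+h$ are both non-decreasing. A planner maximizes over $[0,1]$ the welfare
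\[
W(\gamma)=g(\gamma)\int_\gamma^1Q+\bigl(g(\gamma)+h(\gamma)\bigr)\int_0^\gamma Q-c\gamma .
\]
The proof in \cite{lel12} determines the sign of $W'$ at an equilibrium. We compare the equilibrium with every smaller fraction, as is usual when ranking outcomes of games with positive spillovers \cite{cj88,mr90}.

\begin{theorem}\label{th:wel}
Assume Hypothesis \ref{hyp}, positive externalities and $c>0$, and let $\gamma^*$ be an equilibrium. Then every maximizer of $W$ is at least $\gamma^*$. It is strictly larger if, moreover, $0<\gamma^*<1$, the functions $g$ and $g+h$ are differentiable at $\gamma^*$, and one of the two derivatives is positive.
\end{theorem}
\begin{proof}
We may assume $\gamma^*>0$, so that $h(\gamma^*)Q(\gamma^*)=c>0$. Let $\gamma<\gamma^*$. Replacing the coefficients $g$ and $g+h$ in $W(\gamma)$ by their values at $\gamma^*$ cannot decrease it, whence
\[
W(\gamma)\leq W(\gamma^*)-\int_\gamma^{\gamma^*}\bigl(h(\gamma^*)Q(u)-c\bigr)\,du .
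\]
The integrand is positive for $u<\gamma^*$, since $Q$ is strictly decreasing. This proves the first claim. Under the additional assumptions, $w(\gamma^*)=c$ gives
\[
W'(\gamma^*)=g'(\gamma^*)\int_{\gamma^*}^1Q+(g+h)'(\gamma^*)\int_0^{\gamma^*}Q>0,
\]
so $\gamma^*$ itself is not a maximizer.
\end{proof}

\begin{remark}
Without an additional assumption, the comparison in \cite[Theorem 5]{lel12} has to be read in the weak sense. If $g=0$, $h=1$ and $0<c<1$, the planner and the market both choose the solution of $Q(\gamma)=c$. When $c=0$, the first display of the proof, with $\gamma^*=1$, shows that protecting everyone maximizes welfare.
\end{remark}

\section{Conclusion}

For a risk-neutral agent with a log-convex breach probability, any budget above $\ell v/e$ is strictly improved by cutting it to $\ell v/e$. She can make this improvement without knowing the breach probability function or her optimal investment, and verifying it proves the $1/e$ rule. The argument uses the fact that the investment and the expected loss enter the objective additively. We leave open whether a comparison with one fixed budget gives sharp bounds for risk-averse agents, or against a strategic attacker as in \cite{em22}.

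\end{document}
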